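# Abstraction and Refinement beyond ALCHI: Counting, Nominals, Queries, and Finite Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz and Schulze extended the description logic ALCHI with operators for abstraction and refinement and showed that concept satisfiability is 2ExpTime-complete. We obtain the same bound for the base logic SRIQ, with ABoxes and with unions of conjunctive queries that span several abstraction levels, over both unrestricted and finite models. For SROIQ we prove decidability over unrestricted models. These results require that role atoms in queries and in the premises of abstraction and refinement statements use simple roles. Admitting transitive roles in abstractions causes undecidability. For base logics from EL to ALCHI, we also determine which combinations of the operators remain decidable with DAG-shaped level hierarchies or with quantified variables.

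## 1 Introduction

An ontology may describe one domain at several granularities, say as molecules and as atoms. Lutz and Schulze (2023) introduced *abstraction description logics* to connect such descriptions. Each abstraction level has its own interpretation, and an object on a coarse level may refine into a tuple of objects on a finer level, called an *ensemble*. The levels are tied together by four kinds of statements based on conjunctive queries (CQs): concept refinement (cr), concept abstraction (ca), role refinement (rr), and role abstraction (ra). Their main theorem is that concept satisfiability in $\mathcal{ALCHI}^{\sf abs}$ is 2ExpTime-complete.

The base logic $\mathcal{ALCHI}$ cannot say that a hydrogen atom has at most one bond, or that parthood is transitive. The theorem also does not cover data, queries, or finite models. We strengthen it in all these respects.

Our main result is that satisfiability and entailment of unions of CQs in $\mathcal{SRIQ}^{\sf abs}$ are 2ExpTime-complete, over unrestricted and over finite models. Numbers are coded in binary, and both ABoxes and queries may refer to the refinement function. With nominals, that is, for the description logic (DL) $\mathcal{SROIQ}$ that underlies OWL 2 DL, we prove decidability over unrestricted models. Throughout, role atoms in queries and in premises of statements must use *simple* roles, as in number restrictions. This condition is vacuous for $\mathcal{ALCHI}$. Figure 1 collects the bounds.

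| Base DL | Role abstractions | Unrestricted models | Finite models |
|---|---|---|---|
| $\mathcal{SRIQ}$ | all | 2ExpTime-complete | 2ExpTime-complete |
| $\mathcal{SROI}$ | cohesive (Section 4.2) | 2ExpTime-complete | 2ExpTime-complete |
| $\mathcal{ALCOI}$ to $\mathcal{SROIQ}$ | all | decidable, N2ExpTime-hard | not settled here |

*Figure 1: Satisfiability. The upper bounds also hold for query entailment.*

The proof rests on two ideas. First, role abstractions contain a hidden form of counting. They can make roles functional, so that already $\mathcal{ALC}^{\sf abs}$ lacks the finite model property. We show that a role abstraction amounts to local conditions, forbidden CQs, and at most two functionality assertions. Second, we fold all objects connected by refinement into a single element. The result is an exponentially large two-variable sentence, but its forbidden CQs still have linearly many variables. Removing them therefore costs no further exponential.

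We then turn to the limits of decidability. Transitive roles in the CQs of abstractions lead to undecidability. For DAG-shaped level hierarchies and for quantified variables, we prove a dichotomy for base DLs from $\mathcal{EL}$ to $\mathcal{ALCHI}$: concept satisfiability is undecidable exactly when some form of abstraction is admitted. This answers the decidability questions named in the conclusion of Lutz and Schulze (2023). The main text gives the constructions, and the appendix verifies them.

**Related Work.** The closest work is Lutz and Schulze (2023), followed by their study of abstraction DLs from the $\mathcal{EL}$ family (Lutz and Schulze 2024). We know of no earlier decidability result for a base DL beyond $\mathcal{ALCHI}$. Our clusters are the sets from which they extract mosaics, but we do not use their mosaic procedure. Hierarchical partitions have also been added to two-variable and guarded logics (Fiuk, Kieroński, and Michielini 2025; Fiuk 2026). There the classes are unbounded sets, whereas ensembles are bounded tuples described by CQs.

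Our reductions end in theorems of Pratt-Hartmann (2007) and Rudolph and Glimm (2010). On the way we use three known techniques: eliminating role chains with automata (Demri and de Nivelle 2005; Kazakov 2008), replacing queries by tree-shaped ones (Pratt-Hartmann 2009; Bárány, Gottlob, and Otto 2014), and removing short cycles by a product with a group (Otto 2004).

## 2 Preliminaries

**Base DLs.** A *role* is a role name $r$ or its inverse $r^-$. The $\mathcal{SROIQ}$-concepts are
$$C,D ::= \top \mid A \mid \{a\} \mid \neg C \mid C\sqcap D \mid \exists R.C \mid \exists S.\mathsf{Self} \mid {\geq} m\, S.C,$$
with $m$ in binary and with $\bot,\sqcup,\forall,\leq$ as abbreviations. Axioms are concept inclusions (CIs) $C\sqsubseteq D$, role inclusions (RIs) $R_1\circ\dots\circ R_k\sqsubseteq R$ with $k\geq1$, and role disjointness axioms $\mathsf{Dis}(S,S')$. The semantics is standard, without the unique name assumption. We omit the universal role, which is definable with a nominal and an RI.

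Given a set of RIs, let $W(R)$ be the set of words obtained from $R$ by repeatedly replacing a letter $T$ with $R_1\cdots R_k$, or $T^-$ with $R_k^-\cdots R_1^-$, where $R_1\circ\dots\circ R_k\sqsubseteq T$ is an RI. The role $R$ is *simple* if all words in $W(R)$ have length one. The roles $S,S'$ above must be simple. RIs between simple roles are unrestricted, and the other RIs must be *regular* in the sense of Horrocks, Kutz, and Sattler (2006). We need only the consequence, shown there, that a finite automaton for $W(R)$ is computable in exponential time.

$\mathcal{SRIQ}$ omits nominals and $\mathcal{SROI}$ omits number restrictions. The other DL names have their usual meaning.

**Conjunctive Queries.** A CQ is a conjunction of concept atoms $C(x)$ and role atoms $R(x,y)$, in which each variable is an answer variable or is existentially quantified. It is *full* if no variable is quantified and *Boolean* if all are. A *match* is an assignment that satisfies all atoms, and its restriction to the answer variables is an *answer*. The *graph* of a CQ or structure links distinct variables or elements that occur together in a binary atom. A CQ is *connected* if its graph is. We write $q|_{\bar x}$ for the restriction of $q$ to the variables $\bar x$. A structure *avoids* a set of CQs if none of them has a match in it.

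**Results Used.** The logic $\mathrm{GC}^2$ has unary and binary symbols, two variables $x,y$, and no constants. Ordinary quantifiers may be applied to formulas with at most one free variable. All other quantification has the form $\exists^{\geq m}u\,(\gamma\wedge\varphi)$, where the atom $\gamma$ contains both variables.

**Fact 1** (Pratt-Hartmann 2007). *Satisfiability and finite satisfiability in $\mathrm{GC}^2$ are in ExpTime, with numbers in binary.*

The DL $\mathcal{ALCHOIQ}b$ extends $\mathcal{ALCHOIQ}$ with safe Boolean combinations of roles. In particular, it admits $\forall U.C$ when $U$ is a conjunction of roles and negated roles with at least one unnegated conjunct.

**Fact 2** (Rudolph and Glimm 2010). *Entailment of unions of Boolean CQs by $\mathcal{ALCHOIQ}b$ knowledge bases is decidable.*

## 3 DLs with Abstraction and Refinement

We recall the framework of Lutz and Schulze (2023) and add individuals, ABoxes, and queries.

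An *A-interpretation* $\mathcal I$ has a set of *levels* with an acyclic relation $\prec$. Each level $L$ has at most one *parent*, that is, at most one $L'$ with $L\prec L'$. (The original definition asks for a tree. Adding a dummy root shows that this makes no difference.) There is one interpretation $\mathcal I_L$ per level, and their domains are non-empty and disjoint. For $L\prec L'$, a partial function $\rho_L$ maps elements of level $L'$ to non-empty tuples of elements of level $L$. These tuples are the *ensembles*. If $e$ occurs in $\rho_L(d)$, we call $d$ an *owner* of $e$. It is required that

$(*)$ every element has at most one owner.

Hence two ensembles that share an element are equal.

An *ontology* is a finite set of axioms of the base DL, each labeled with the level on which it must hold, and of statements of the following forms. Each statement requires $L\prec L'$ and the condition given with it.

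- $L{:}q(\bar x)\ \underline{\sf refines}\ L'{:}C$. For every $d\in C^{\mathcal I_{L'}}$, the ensemble $\rho_L(d)$ is defined and is an answer to $q$ on $\mathcal I_L$.
- $L'{:}C\ \underline{\sf abstracts}\ L{:}q(\bar x)$. Every answer to $q$ on $\mathcal I_L$ is $\rho_L(d)$ for some $d\in C^{\mathcal I_{L'}}$.
- $L{:}q(\bar x,\bar y)\ \underline{\sf refines}\ L'{:}C_1(x)\wedge R(x,y)\wedge C_2(y)$. For every answer $(d,d')$ to the right-hand CQ on $\mathcal I_{L'}$, some match of $q$ in $\mathcal I_L$ sends $\bar x$ to $\rho_L(d)$ and $\bar y$ to $\rho_L(d')$.
- $L'{:}R\ \underline{\sf abstracts}\ L{:}q(\bar x,\bar y)$. Every match of $q$ in $\mathcal I_L$ sends $\bar x$ to $\rho_L(d)$ and $\bar y$ to $\rho_L(d')$ for some $(d,d')\in R^{\mathcal I_{L'}}$.

The tuples $\bar x,\bar y$ are non-empty and all their variables are distinct. As in the original definition, all CQs are full, and those in abstractions are connected.

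The *premises* are the CQs of abstractions and the right-hand CQs of role refinements. Role atoms in premises must use simple roles. Simplicity and regularity are determined separately on each level. For a base DL $\mathcal L$, this defines $\mathcal L^{\sf abs}$. Its fragment $\mathcal L^{\sf abs}[X]$ admits only the kinds of statements in $X\subseteq\{\mathrm{cr,ca,rr,ra}\}$.

Every individual name and every query variable belongs to a fixed level. An *atom* has the form $C(t)$, $r(t,t')$, or $\rho_L(t)=(t_1,\dots,t_k)$, where the terms are individuals or variables of the appropriate levels. A *knowledge base* (KB) $\mathcal K$ consists of an ontology and an *ABox*, which is a finite set of variable-free atoms.

A *query* $\Phi$ is a finite disjunction of existentially closed conjunctions of atoms. Its role atoms must use simple roles. It may mention only individuals, levels, and pairs $L\prec L'$ that occur in $\mathcal K$. A *countermodel* is a model of $\mathcal K$ in which $\Phi$ is false. *(Finite) query entailment* asks whether there is no (finite) countermodel.

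KB satisfiability is non-entailment of the empty disjunction. Concept satisfiability, the problem studied by Lutz and Schulze, is its special case with the ABox $\{C(a)\}$.

**Example 1.** Consider the statement $L{:}q\ \underline{\sf refines}\ L'{:}\mathsf{Water}$ with
$$q=\mathsf{O}(x_1)\wedge\mathsf{H}(x_2)\wedge\mathsf{H}(x_3)\wedge\mathsf{bond}(x_1,x_2)\wedge\mathsf{bond}(x_1,x_3),$$
and the CI $\mathsf H\sqsubseteq_L{\leq}1\,\mathsf{bond}^-.\top$. Let the ABox contain $\mathsf{Water}(w)$, $\rho_L(w)=(a,b,c)$, and $\mathsf{bond}(a',b)$. Then $a$ and $a'$ denote the same atom, so the KB entails $\exists x\,y\,z\,(\mathsf{Water}(x)\wedge\rho_L(x)=(a',y,z))$.

## 4 Upper Bounds

We first treat $\mathcal{SRIQ}^{\sf abs}$ and then add nominals. Up to Lemma 4, the construction allows nominals, so that both parts can use it.

### 4.1 $\mathcal{SRIQ}^{\sf abs}$ in 2ExpTime

**Theorem 1.** *Query entailment and finite query entailment in $\mathcal{SRIQ}^{\sf abs}$ are in 2ExpTime.*

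Fix an input $\mathcal K,\Phi$ of size $n\geq2$. If the pairs $L\prec L'$ mentioned in $\mathcal K$ do not form a forest, then $\mathcal K$ has no model. Otherwise, it suffices to consider A-interpretations with exactly the mentioned levels and pairs. We may also assume that ensembles have length at most $n$, since longer ones can be deleted from any countermodel.

**Normal form.** Rename symbols so that different levels use different concept and role names. By naming subconcepts, we ensure that the statements, the ABox, and the query contain no concepts other than concept names. We also ensure that each CI has one of the forms
$$\top\sqsubseteq C,\qquad A\sqsubseteq\forall R.B,\qquad A\sqsubseteq\exists R.B,\qquad A\sqsubseteq{\geq}m\,S.B,\qquad A\sqsubseteq{\leq}m\,S.B,$$
where $C$ is a Boolean combination of concept names, nominals, and concepts $\exists S.\mathsf{Self}$.

Next, delete all RIs with $k\geq2$. For each CI $A\sqsubseteq\forall R.B$, take an automaton without empty transitions for the original $W(R)$ and a fresh concept name $Y_s$ per state. Add $A\sqsubseteq Y_s$ for initial states $s$, add $Y_s\sqsubseteq\forall T.Y_{s'}$ for transitions $(s,T,s')$, and add $Y_s\sqsubseteq B$ for final states $s$.

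**Lemma 1.** *This transformation preserves the existence of countermodels and of finite countermodels, in both directions.*

The KB now has size $2^{\mathrm{poly}(n)}$. The original $n$ still bounds the number of levels, the number of individuals, and the number of variables in each CQ.

**Flattening.** We view an A-interpretation as one relational structure. Besides the concept and role names, it has a unary symbol $V_L$ for each level and a unary symbol $O_a$ for each individual. It also has binary *part symbols* $p_{L,k,i}$, for levels $L$ with a parent and $1\leq i\leq k\leq n$. The atom $p_{L,k,i}(d,e)$ means that $\rho_L(d)$ has length $k$ and $i$-th component $e$.

Such a structure is *well-formed* if:

- the $V_L$ partition the domain and all symbols respect their levels;
- each part symbol is a partial function;
- an element with a $p_{L,k,i}$-successor has a $p_{L,k,j}$-successor for all $j\leq k$, and no $p_{L,k',j}$-successor for $k'\neq k$;
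- Condition $(*)$ holds.

A first-order formula with equality is *bounded* if all its quantifiers have the form $\exists z(p(u,z)\wedge\dots)$ or $\exists z(p(z,u)\wedge\dots)$, where $p$ is a part symbol and $u$ is a variable other than $z$. A *local sentence* has the form
$$\forall x\,\varphi(x)\qquad\text{or}\qquad\forall xy\,(T(x,y)\to\varphi(x,y)),$$
where $\varphi$ is bounded and $T$ is a binary symbol or its inverse. A *counting sentence* has the form
$$\forall x\,\big(A(x)\to\exists^{\bowtie m}y\,(T(x,y)\wedge B(y))\big),\qquad{\bowtie}\in\{\leq,\geq\}.$$

Well-formedness is expressible by local sentences. So are the first two forms of CIs (reading $\{a\}$ as $O_a$), the remaining RIs, and role disjointness. The other CIs are counting sentences.

For a variable $v$ of the level-$L$ CQ $q$ of a statement, let $p_v$ be $p_{L,|\bar x|,i}$ if $v=x_i$, and $p_{L,|\bar y|,j}$ if $v=y_j$. Quantifying each $v$ along $p_v$ gives a bounded formula $q[x]$ or $q[x,y]$, which says that the ensembles of its arguments form an answer to $q$. Thus refinements are local sentences too.

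**Abstractions.** An abstraction is not local in general, because it must rule out matches that are scattered over many ensembles. Consider a role abstraction $L'{:}R\ \underline{\sf abstracts}\ L{:}q(\bar x,\bar y)$, and call $\bar x$ and $\bar y$ its *sides*. Using inverses, write each role atom between the sides as $T(u,v)$ with $u\in\bar x$ and $v\in\bar y$. Let $E$ be a fresh binary symbol. For every role atom $T(u,v)$ of $q$, put
$$g_{uv}(x,y)=\begin{cases}\exists z\,(p_u(z,x)\wedge p_v(z,y))&\text{if $u,v$ are on the same side,}\\ \exists z\,\big(p_u(z,x)\wedge\exists z'(p_v(z',y)\wedge E(z,z'))\big)&\text{otherwise.}\end{cases}$$

**Lemma 2.** *A well-formed structure satisfies the role abstraction iff $E$ can be interpreted so that:*

1. *$E\subseteq R$;*
2. *if $q|_{\bar x}$ is disconnected, then every element has at most one $E$-predecessor, and if $q|_{\bar y}$ is disconnected, then every element has at most one $E$-successor;*
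3. *$g_{uv}(h(u),h(v))$ holds for every match $h$ of $q$ and every role atom $T(u,v)$ of $q$.*

Condition 1 is local, and Condition 2 consists of counting sentences with $A=B=V_{L'}$. For Condition 3, take a fresh binary symbol $b$ for each role atom $T(u,v)$. Add the local sentence
$$\forall xy\,\big(T(x,y)\to g_{uv}(x,y)\vee b(x,y)\big)$$
and forbid the CQ $q\wedge b(u,v)$.

A concept abstraction $L'{:}C\ \underline{\sf abstracts}\ L{:}q(\bar x)$ with one variable is a local sentence. With more variables, we encode Condition 3 alone, for $g_{uv}(x,y)=\exists z(p_u(z,x)\wedge p_v(z,y)\wedge C(z))$.

We also forbid every disjunct of $\Phi$. Here $\rho$-atoms are written with part symbols, each individual $a$ becomes a variable $x_a$ with the atom $O_a(x_a)$, and each variable receives the atom for its level. Translating the ABox in the same way, with a variable for every individual of $\mathcal K$, gives a Boolean CQ $\chi$. The resulting *specification* demands:

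- **(S1)** the local sentences;
- **(S2)** the counting sentences;
- **(S3)** that the forbidden CQs are avoided;
- **(S4)** $\chi$, and $\exists x\,V_L(x)$ for each level $L$;
- **(S5)** if $\mathcal K$ has nominals, that each $O_a$ has at most one element.

**Lemma 3.** *There is a (finite) countermodel iff the specification has a (finite) model.*

**Folding.** A *cluster* of a well-formed structure is a connected component with respect to the part symbols. By $(*)$, it is a tree of depth less than $n$ and outdegree at most $n^2$. It thus has at most $n^{2n}$ elements. Put $N=n^{2n+1}$, which is room for $n$ clusters, and let $\alpha,\beta$ range over the *addresses* $1,\dots,N$.

The folded signature contains:

- unary symbols $U_\alpha$;
- unary symbols $A_\alpha$ for each unary symbol $A$;
- unary symbols $t^\circ_{\alpha\beta}$ for each binary symbol $t$;
- binary symbols $t_{\alpha\beta}$ for each binary symbol $t$ that is not a part symbol.

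For a part symbol $p$, read $p_{\alpha\beta}(x,y)$ as false. For $T=t^-$, read $T^\circ_{\alpha\beta}$ as $t^\circ_{\beta\alpha}$ and $T_{\alpha\beta}(x,y)$ as $t_{\beta\alpha}(y,x)$.

Let $\mathfrak B$ be a structure for this signature that is *loop-free*, meaning that all its binary relations are irreflexive. Its *unfolding* $\mathfrak B^\downarrow$ consists of the pairs $(c,\alpha)$ with $U_\alpha(c)$. The pairs with first component $c$ form the *block* of $c$. We set
$$\begin{aligned}A(c,\alpha)&\iff A_\alpha(c),\\ t((c,\alpha),(c',\beta))&\iff\big(c=c'\text{ and }t^\circ_{\alpha\beta}(c)\big)\text{ or }t_{\alpha\beta}(c,c').\end{aligned}$$

For a sentence $\lambda$, let $[\lambda]_1(x)$ say that $\lambda$ holds in the substructure induced by the block of $x$. For distinct $x,y$, let $[\lambda]_2(x,y)$ say the same of the union of the two blocks. Both formulas are quantifier-free and equality-free. To obtain them, expand each quantifier over the at most $2N$ positions $(x,\alpha),(y,\alpha)$, relativized to $U_\alpha$. Then translate the atoms as above and evaluate the equalities.

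Let $\Psi$ be the conjunction of the following sentences.

**(F0)** $\forall x\,(A_\alpha(x)\to U_\alpha(x))$, for all $A$ and $\alpha$.

**(F1)** $\forall x\,[\lambda]_1(x)$ and $\forall xy\,(s(x,y)\to[\lambda]_2(x,y))$, for every $\lambda$ from (S1) and every binary folded symbol $s$.

**(F2)** The following encoding, for each counting sentence and each address $\alpha$. The number of $T$-successors of $(x,\alpha)$ in $B$ is a sum of $2N$ terms. Each $\beta$ contributes the truth value of $T^\circ_{\alpha\beta}(x)\wedge B_\beta(x)$ and the number of $y$ with $T_{\alpha\beta}(x,y)\wedge B_\beta(y)$. Let $\theta_{i,j}(x)$ say that the $i$-th term is at least $j$. This formula is quantifier-free or has the form $\exists^{\geq j}y\,(T_{\alpha\beta}(x,y)\wedge B_\beta(y))$.

Let $M=m$ if $\bowtie$ is $\geq$, and $M=m+1$ otherwise. With fresh unary symbols $S_{i,j}$ for $1\le i\leq2N$ and $0\le j\leq M$, require at all elements that
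$$S_{1,j}\leftrightarrow\theta_{1,j},\qquad S_{i,j}\leftrightarrow\bigvee_{j'\leq j}(S_{i-1,j-j'}\wedge\theta_{i,j'})\quad(i>1).$$
Also require $A_\alpha\to S_{2N,M}$ if $\bowtie$ is $\geq$, and $A_\alpha\to\neg S_{2N,M}$ otherwise.

**(F3)** $\exists x\,[\lambda]_1(x)$, for every $\lambda$ from (S4).

**(F4)** If $\mathcal K$ has nominals, $\forall x\,((O_a)_\alpha(x)\to Z(x)\wedge\neg(O_a)_\beta(x))$ for all $a$ and $\alpha\neq\beta$. Here $Z$ is a fresh unary symbol.

We also fold the forbidden CQs. Take such a CQ, an equivalence relation $\approx$ on its variables, and a map $f$ from its variables to addresses. Form a Boolean CQ whose variables are the classes $[u]$ and whose atoms are:

- $U_{f(u)}([u])$ for each variable $u$;
- $A_{f(u)}([u])$ for each atom $A(u)$;
- for each atom $t(u,v)$, the atom $t^\circ_{f(u)f(v)}([u])$ if $u\approx v$, and $t_{f(u)f(v)}([u],[v])$ otherwise.

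Discard the result if it contains a false atom. Let $Q$ consist of the remaining CQs and the *loop queries* $\exists x\,s(x,x)$, for all binary folded symbols $s$.

**Lemma 4.** *The $\mathrm{GC}^2$-sentence $\Psi$ and the set $Q$ are computable in time $2^{\mathrm{poly}(n)}$, and each CQ in $Q$ has at most $n$ variables. The specification has a (finite) model iff $\Psi$ has a (finite) model that avoids $Q$ and, if $\mathcal K$ has nominals, interprets $Z$ as a singleton.*

**Removing the queries.** The last step is exponential only in the number of variables per query.

**Lemma 5.** *Let $\Psi$ be a $\mathrm{GC}^2$-sentence. Let $Q$ be a set of Boolean CQs with at most $w$ variables each that contains all loop queries. In time polynomial in $\|\Psi\|+\|Q\|+w^w$, one can compute a $\mathrm{GC}^2$-sentence $\Psi'$ that has a (finite) model iff $\Psi$ has a (finite) model avoiding $Q$. No counting quantifiers are added.*

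If $\mathcal K$ has no nominals, then Lemmas 1 to 5 yield a $\mathrm{GC}^2$-sentence of size $2^{\mathrm{poly}(n)}$ that is (finitely) satisfiable iff there is a (finite) countermodel. Theorem 1 now follows from Fact 1.

### 4.2 Adding Nominals

**Theorem 2.** *Query entailment in $\mathcal{SROIQ}^{\sf abs}$ is decidable over unrestricted models.*

*Proof.* By Theorem 1, we may assume that $\mathcal K$ has nominals. We write $\Psi$ as an $\mathcal{ALCHOIQ}b$ KB. In the conjuncts $\forall x\,\varphi(x)$ and $\exists x\,\varphi(x)$, the formula $\varphi$ is a concept. The former become CIs, and the latter become assertions about fresh individuals.

In a conjunct $\forall xy\,(s(x,y)\to\psi)$, convert $\psi$ to conjunctive normal form. Each clause reads $C(x)\vee D(y)\vee\neg U(x,y)$, where $U$ is a possibly empty conjunction of roles and negated roles. It gives the CI $\neg C\sqsubseteq\forall(s\sqcap U).D$. Finally, add $Z\equiv\{o\}$ for a fresh individual $o$.

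By Lemmas 1, 3, and 4, this KB entails $\bigvee Q$ iff $\mathcal K$ entails $\Phi$. Apply Fact 2. ∎

This proof gives no complexity bound. We regain 2ExpTime when counting is absent, including the hidden counting of Lemma 2. Call a role abstraction *cohesive* if both $q|_{\bar x}$ and $q|_{\bar y}$ are connected.

**Theorem 3.** *For $\mathcal{SROI}^{\sf abs}$ KBs in which all role abstractions are cohesive, query entailment coincides with finite query entailment and is in 2ExpTime.*

In this case $\Psi$ has no proper counting quantifiers, so the single element of $Z$ can be compiled into unary symbols. Appendix B carries this out.

## 5 Lower Bounds

Concept satisfiability is 2ExpTime-hard in $\mathcal{ALC}^{\sf abs}[\mathrm{ca}]$ and in $\mathcal{ALC}^{\sf abs}[\mathrm{rr}]$ (Lutz and Schulze 2023, Theorems 4 and 5). By Theorem 3, the same holds over finite models. The bounds in Theorems 1 and 3 are therefore tight, already for concept satisfiability.

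Without cohesiveness, the picture of Theorem 3 changes.

**Theorem 4.** *$\mathcal{ALC}^{\sf abs}[\mathrm{ra}]$ lacks the finite model property. Satisfiability in $\mathcal{ALCOI}^{\sf abs}[\mathrm{ra}]$ is N2ExpTime-hard.*

*Proof.* Take levels $L\prec L'$, fresh role names $s,u$, and the CI $\top\sqsubseteq_L\exists s.\top$. For each role $R$ that is to be functional on $L$, add
$$L'{:}u\ \underline{\sf abstracts}\ L{:}\,R(y_1,x_1)\wedge R(y_1,x_2)\wedge s(y_1,y_2),\tag{1}$$
where $\bar x=x_1x_2$ and $\bar y=y_1y_2$. If $e$ and $e'$ are $R$-successors of one element, then $(e,e)$ and $(e,e')$ are ensembles. Thus $e=e'$.

Conversely, any interpretation on $L$ in which the chosen roles are functional extends to a model. Let $s$ be the identity, give each pair $(d,d)$ its own owner, and let $u$ be the full relation on $L'$.

For the first claim, make $r^-$ functional and add $\top\sqsubseteq_L\exists r.\neg A$. No inverse roles are needed, since $r^-(y,x)$ is the atom $r(x,y)$. The concept $A$ is satisfiable on an infinite path. Every instance of $A$ starts an infinite $r$-path whose later elements are outside $A$. Functionality of $r^-$ prevents repetitions on this path.

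For the second claim, we use that CQ entailment in $\mathcal{ALCOIF}$ is co-N2ExpTime-hard (Glimm, Kazakov, and Lutz 2011). Put the given KB on level $L$ and express its functionality assertions by (1). In the given CQ, replace individuals with variables that carry nominals. Make the CQ connected by adding a fresh variable $z$ and atoms $w(x,z)$ for all old variables $x$. Add the CI $\top\sqsubseteq_L\exists w.\{o\}$, with $w$ and $o$ fresh. Let $q(\bar x)$ be the resulting CQ with all variables free, and add
$$L'{:}u'\ \underline{\sf abstracts}\ L{:}\,q(\bar x)\wedge s(x_1,y),\qquad\exists u'.\top\sqsubseteq_{L'}\bot,$$
with $u'$ fresh. These forbid exactly the matches of the given CQ. The resulting KB is thus satisfiable iff that CQ is not entailed. ∎

The completeness proof for the mosaic procedure of Lutz and Schulze handles role abstractions by analogy with concept abstractions. We do not see how this covers statements such as (1), whose matches can leave a mosaic and re-enter it. Since Theorem 1 is proved independently, it confirms their upper bound for these statements as well.

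## 6 Undecidability

We consider three relaxations of our definitions:

- **Quantified variables** may occur in the level-$L$ CQs of statements.
- **DAG semantics:** $\prec$ may be any acyclic relation, and $(*)$ allows an element one owner on each parent level.
- **Transitive roles** may occur in the CQs of abstractions.

Lutz and Schulze (2023) proved that the first two are undecidable for certain combinations of abstraction and refinement. We show that one kind of abstraction is enough, and that refinement alone is harmless.

### 6.1 Abstraction Alone

**Theorem 5.** *Concept satisfiability in $\mathcal{EL}^{\sf abs}[\mathrm{ca}]$ and in $\mathcal{EL}^{\sf abs}[\mathrm{ra}]$ is undecidable with quantified variables, and also under the DAG semantics. The same holds under the third relaxation when $\mathcal{EL}$ is extended with transitive roles and role hierarchies.*

The use of four colors and of overlapping ensembles follows Lutz and Schulze. Covering grid cells by transitive roles goes back to Horrocks, Sattler, and Tobies (2000).

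Take a finite set $\Gamma$, distinct symbols $\square,\sharp\in\Gamma$, and a function $\delta:\Gamma^2\to\Gamma$. Define $\gamma:\mathbb N^2\to\Gamma$ by
$$\gamma(i,0)=\gamma(0,j)=\square,\qquad\gamma(i+1,j+1)=\delta(\gamma(i+1,j),\gamma(i,j+1)).$$
It is undecidable whether $\gamma$ takes the value $\sharp$, because the antidiagonals can simulate a Turing machine on the empty tape. To see this, let $\delta$ never return $\square$ and let $\delta(\square,\square)$ be the initial head cell. Two antidiagonals simulate one step. The first pairs up neighboring cells. The second computes each new cell from the two pairs that contain it, reading $\square$ as blank. Halting produces $\sharp$.

We represent each grid point by an entry and an exit on level $L$. For a *color* $\kappa\in(\mathbb Z/2)^2$, put $\kappa_h=\kappa+(1,0)$, $\kappa_v=\kappa+(0,1)$, and $\kappa_*=\kappa+(1,1)$. Entries satisfy $I_\kappa$ and exits satisfy $X_\kappa$. For all colors $\kappa$ and all $a,b\in\Gamma$, use these CIs on level $L$:
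$$I_\kappa\sqsubseteq\exists f_\kappa.X_\kappa,\qquad X_\kappa\sqsubseteq\exists h_\kappa.I_{\kappa_h}\sqcap\exists v_\kappa.I_{\kappa_v},\tag{G1}$$
$$\begin{aligned}\mathsf{Hor}\sqcap X_\kappa&\sqsubseteq\exists h_\kappa.(G_\square\sqcap\exists f_{\kappa_h}.(\mathsf{Hor}\sqcap X_{\kappa_h})),\\ \mathsf{Ver}\sqcap X_\kappa&\sqsubseteq\exists v_\kappa.(G_\square\sqcap\exists f_{\kappa_v}.(\mathsf{Ver}\sqcap X_{\kappa_v})),\end{aligned}\tag{G2}$$
$$X_\kappa\sqcap\exists h_\kappa.G_a\sqcap\exists v_\kappa.G_b\sqsubseteq\exists h_\kappa.\exists f_{\kappa_h}.\exists v_{\kappa_h}.(I_{\kappa_*}\sqcap G_{\delta(a,b)}).\tag{G3}$$

A *$\kappa$-diagonal* is a path from an instance of $X_\kappa$ to an instance of $I_{\kappa_*}$ that is labeled $h_\kappa f_{\kappa_h}v_{\kappa_h}$ or $v_\kappa f_{\kappa_v}h_{\kappa_v}$. We force diagonals with a common start to have a common end. For each $\kappa$, add $L_\kappa{:}\top\ \underline{\sf abstracts}\ L{:}q$ for the following CQs $q$.

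- *Quantified variables.* All $L_\kappa$ are the same level. Use the two CQs $q(x,y)$ that describe the two kinds of $\kappa$-diagonal from $x$ to $y$, with the inner variables quantified.
- *DAG semantics.* The four $L_\kappa$ are distinct. Use $q_0\wedge v_{\kappa_h}(x_2,y)$ and $q_0\wedge h_{\kappa_v}(x_4,y)$, both with answer variables $x,x_1,\dots,x_4,y$, where
$$q_0=X_\kappa(x)\wedge h_\kappa(x,x_1)\wedge f_{\kappa_h}(x_1,x_2)\wedge v_\kappa(x,x_3)\wedge f_{\kappa_v}(x_3,x_4)\wedge I_{\kappa_*}(y).$$
- *Transitive roles.* All $L_\kappa$ are the same level. Let $t_\kappa$ be a transitive superrole of the six roles on $\kappa$-diagonals, and use $X_\kappa(x)\wedge t_\kappa(x,y)\wedge I_{\kappa_*}(y)$.

In every case, also add $L_\kappa{:}\top\ \underline{\sf abstracts}\ L{:}G_\sharp(x)$.

To use role abstractions instead, take fresh role names $g,u$ and add $X_\kappa\sqsubseteq_L\exists g.\top$ and $G_\sharp\sqsubseteq_L\exists g.\top$. Replace each concept abstraction with $L_\kappa{:}u\ \underline{\sf abstracts}\ L{:}\,q\wedge g(x,z)$, whose second side is the new variable $z$.

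Theorem 5 is a consequence of the next lemma.

**Lemma 6.** *For each of these six ontologies, $X_{(0,0)}\sqcap\mathsf{Hor}\sqcap\mathsf{Ver}$ is satisfiable on $L$ iff $\gamma$ does not take the value $\sharp$.*

### 6.2 Refinement Alone

**Theorem 6.** *With quantified variables, under the DAG semantics, or with both, concept satisfiability is in 2ExpTime for $\mathcal{ALCHI}^{\sf abs}[\mathrm{cr,rr}]$ and in ExpTime for $\mathcal{ALCHI}^{\sf abs}[\mathrm{cr}]$.*

Without abstractions, Condition $(*)$ can always be restored by copying elements. This extends the duplication argument of Lutz and Schulze for repetition-free ensembles. Once $(*)$ is dropped, type elimination decides satisfiability.

Theorems 5 and 6 give the announced dichotomy. For $\mathcal L$ between $\mathcal{EL}$ and $\mathcal{ALCHI}$, and under either of the first two relaxations, concept satisfiability in $\mathcal L^{\sf abs}[X]$ is undecidable iff $X$ contains ca or ra. Among the cases left open by Lutz and Schulze (2023), $\mathcal{ALC}^{\sf abs}[\mathrm{cr}]$ is thus decidable, while $\mathcal{EL}^{\sf abs}[\mathrm{cr,ca}]$ and $\mathcal{ALC}^{\sf abs}[\mathrm{cr,ca}]$ are undecidable.

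## 7 Conclusion

With simple roles in premises and queries, the 2ExpTime bound for abstraction DLs extends to $\mathcal{SRIQ}$, to query entailment, and to finite models. Decidability over unrestricted models extends to $\mathcal{SROIQ}$. For full $\mathcal{SROIQ}^{\sf abs}$ we have neither a complexity upper bound nor a finite-model result. Our reduction preserves finiteness, so progress on either question for query entailment in $\mathcal{ALCHOIQ}b$ would carry over. Data complexity and non-simple roles in queries also remain to be studied.

## References

Bárány, V.; Gottlob, G.; and Otto, M. 2014. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2).

Demri, S., and de Nivelle, H. 2005. Deciding regular grammar logics with converse through first-order logic. *Journal of Logic, Language and Information* 14(3).

Fiuk, O. 2026. The guarded fragment with nested equivalences. arXiv:2605.15072.

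Fiuk, O.; Kieroński, E.; and Michielini, V. 2025. Two-variable logic for hierarchically partitioned and ordered data. arXiv:2512.09508.

Glimm, B.; Kazakov, Y.; and Lutz, C. 2011. Status QIO: An update. In *Proc. of DL*, CEUR-WS 745.

Horrocks, I.; Kutz, O.; and Sattler, U. 2006. The even more irresistible SROIQ. In *Proc. of KR*.

Horrocks, I.; Sattler, U.; and Tobies, S. 2000. Practical reasoning for very expressive description logics. *Logic Journal of the IGPL* 8(3).

Kazakov, Y. 2008. RIQ and SROIQ are harder than SHOIQ. In *Proc. of KR*.

Lutz, C., and Schulze, L. 2023. Description logics with abstraction and refinement. In *Proc. of KR*, 492–501. Extended version arXiv:2306.03717.

Lutz, C., and Schulze, L. 2024. Description logics with abstraction and refinement: From ALC to EL. In *Proc. of KR*, 542–552.

Mortimer, M. 1975. On languages with two variables. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21.

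Otto, M. 2004. Modal and guarded characterisation theorems over finite transition systems. *Annals of Pure and Applied Logic* 130.

Pratt-Hartmann, I. 2007. Complexity of the guarded two-variable fragment with counting quantifiers. *Journal of Logic and Computation* 17(1).

Pratt-Hartmann, I. 2009. Data-complexity of the two-variable fragment with counting quantifiers. *Information and Computation* 207(8).

Rudolph, S., and Glimm, B. 2010. Nominals, inverses, counting, and conjunctive queries or: Why infinity is your friend! *Journal of Artificial Intelligence Research* 39.

## A Proofs for Section 4.1

**Proof of Lemma 1.** Naming subconcepts is a conservative extension, so we consider the elimination of RIs. A countermodel for the old KB expands to one for the new KB. Let $Y_s$ contain the elements reachable from $A$ along a word that leads the automaton to $s$.

Conversely, take a countermodel for the new KB. Reinterpret each role $R$ as the union, over the words in $W(R)$, of the corresponding compositions of relations. This is compatible with inverses and satisfies all original RIs. The automaton CIs ensure that every CI $A\sqsubseteq\forall R.B$ of the old KB still holds.

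Simple roles are unchanged, because the RIs with $k=1$ were kept. Hence premises, the query, number restrictions, Self concepts, and disjointness axioms are unaffected. All remaining occurrences of roles are in existential restrictions, in the ABox, or in conclusions of statements. These stay satisfied when roles grow. Neither direction changes the domain. ∎

**Proof of Lemma 2.** "Only if". Let $E$ contain the pairs $(d,d')$ that satisfy $q[d,d']$. For such a pair, the abstraction provides an $R$-edge between owners of the same two ensembles. By $(*)$ these owners are $d$ and $d'$, which gives Condition 1. Condition 3 holds because every match of $q$ consists of two ensembles, whose owners are then related by $E$.

For Condition 2, let $q|_{\bar x}$ be disconnected and let $(d_1,d'),(d_2,d')\in E$. Choose a connected component $K$ of $q|_{\bar x}$. Map the variables of $K$ according to $\rho_L(d_1)$, the rest of $\bar x$ according to $\rho_L(d_2)$, and $\bar y$ to $\rho_L(d')$. No atom joins $K$ to the rest of $\bar x$, so this is a match. Its restriction to $\bar x$ is therefore an ensemble. That ensemble shares an element with $\rho_L(d_1)$ and one with $\rho_L(d_2)$, so $d_1=d_2$ by $(*)$. The argument for $\bar y$ is symmetric.

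"If". Let $h$ be a match of $q$. Since $q$ is connected and has at least two variables, every variable $v$ occurs in a role atom. By Condition 3, $h(v)$ has an owner $o(v)$, and $p_v(o(v),h(v))$ holds. Some atom joins the two sides. Let $(d,d')\in E$ be the pair of owners for that atom.

Call $v$ *correct* if $v\in\bar x$ and $o(v)=d$, or $v\in\bar y$ and $o(v)=d'$. We show that correctness propagates along role atoms. Within one side, this follows from Condition 3 and uniqueness of owners.

Now let an atom join $u\in\bar x$ to a correct $v\in\bar y$. If $q|_{\bar x}$ is connected, then all of $\bar x$ is correct by propagation within that side. Otherwise, $(o(u),d')\in E$ and Condition 2 give $o(u)=d$. Propagation from $\bar x$ to $\bar y$ is symmetric.

Thus all variables are correct. It follows that $\rho_L(d)=h(\bar x)$ and $\rho_L(d')=h(\bar y)$, and $R(d,d')$ holds by Condition 1. ∎

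**Proof of Lemma 3.** We first check the encoding of Condition 3. If the condition holds, interpret $b$ as $T\wedge\neg g_{uv}$. Then the local sentence is true and $q\wedge b(u,v)$ has no match. Conversely, given the local sentence, a match of $q$ that violates $g_{uv}$ would be a match of $q\wedge b(u,v)$.

For a concept abstraction with at least two variables, Condition 3 says that adjacent variables are mapped to their proper positions in the ensemble of a common owner in $C$. As $q$ is connected and owners are unique, this is equivalent to the abstraction.

Together with Lemma 2, this shows that a countermodel yields a model of the specification on the same domain, with $O_a=\{a^{\mathcal I}\}$.

Conversely, take a model of the specification and interpret the individuals by a match of $\chi$. By well-formedness and (S4), we obtain an A-interpretation that satisfies the ABox. If nominals occur, then (S5) gives $O_a=\{a^{\mathcal I}\}$, so they have their intended meaning. The ontology therefore holds. A match of $\Phi$ would be a match of a forbidden CQ, since $a^{\mathcal I}\in O_a$ for all $a$. So we have a countermodel. ∎

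**Proof of Lemma 4.** The specification has size $2^{\mathrm{poly}(n)}$, and the sentences in (S1) and (S4) have quantifier depth $O(n)$. Expanding quantifiers therefore costs a factor $N^{O(n)}$. Each instance of (F2) has size polynomial in $N$ and $m$, where $m\leq2^n$. Each forbidden CQ has at most $(nN)^n$ folded versions. All these quantities are bounded by $2^{\mathrm{poly}(n)}$.

Let $\mathfrak B$ be loop-free and satisfy (F0). We make three observations.

(a) *$\mathfrak B^\downarrow$ satisfies (S1) iff $\mathfrak B$ satisfies (F1).* Part symbols never leave a block. A bounded formula thus has the same truth value in $\mathfrak B^\downarrow$ as in any union of blocks that contains its arguments. Moreover, the ends of a $T$-edge lie in one block, or in the blocks of two adjacent elements of $\mathfrak B$.

(b) *$\mathfrak B^\downarrow$ satisfies (S2) iff the symbols $S_{i,j}$ can be interpreted so that (F2) holds.* By (F0) and loop-freeness, the $2N$ terms count each relevant successor exactly once. By induction on $i$, the equivalences in (F2) say that $S_{i,j}$ holds iff the first $i$ terms sum to at least $j$. This is also true when some term is infinite.

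(c) *$\mathfrak B^\downarrow$ satisfies (S3) iff $\mathfrak B$ avoids $Q$.* Given a match of a forbidden CQ in $\mathfrak B^\downarrow$, let $\approx$ relate variables mapped to the same block, and let $f$ record their addresses. The corresponding folded CQ has a match in $\mathfrak B$. Conversely, a match $h$ of a folded CQ gives the match $u\mapsto(h([u]),f(u))$.

Now let $\mathfrak B$ be a model of $\Psi$ as in the lemma. It avoids the loop queries, so (a) to (c) give (S1) to (S3) in $\mathfrak B^\downarrow$. The sentences in (S4) are existential and hence follow from (F3). Finally, (F4) and $|Z|=1$ give (S5).

Conversely, let $\mathfrak A$ satisfy the specification, and fix a match of $\chi$. Partition $\mathfrak A$ into clusters and merge the at most $n$ clusters that this match meets. Each resulting class has at most $N$ elements, to which we assign distinct addresses.

Let $\mathfrak B$ have these classes as its elements. Record occupied addresses by $U_\alpha$, unary atoms by $A_\alpha$, edges within a class by $t^\circ_{\alpha\beta}$, and edges between classes by $t_{\alpha\beta}$. Then $\mathfrak B$ is loop-free, satisfies (F0), and has $\mathfrak B^\downarrow\cong\mathfrak A$. By (a) to (c), it avoids $Q$ and can be expanded to satisfy (F1) and (F2). It satisfies (F3) because the match of $\chi$ lies in one block. If $\mathcal K$ has nominals, let $Z$ contain only the merged class. Then (S5) gives (F4).

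Both directions preserve finiteness. ∎

**Proof of Lemma 5.** For a connected CQ $q$, consider the at most $w^w$ CQs obtained by identifying variables. Let $\mathrm{tr}(q)$ be the disjunction of those whose graph is a tree. Each of them can be written as a $\mathrm{GC}^2$-sentence without counting, by choosing a root and alternating the two variables. For an arbitrary CQ $q$, let $\mathrm{tr}(q)$ be the conjunction of $\mathrm{tr}(q')$ over its connected components $q'$. Put
$$\Psi'=\Psi\wedge\bigwedge_{q\in Q}\neg\mathrm{tr}(q).$$
Since $\mathrm{tr}(q)$ implies $q$, every model of $\Psi$ that avoids $Q$ satisfies $\Psi'$.

Conversely, let $\mathfrak B\models\Psi'$ have domain $B$. It is loop-free, as the graph of a loop query is a one-node tree. Orient each edge of the graph of $\mathfrak B$, and let $F$ be the free group on these edges. If $B$ is infinite, put $H=F$. Otherwise, let $H$ be a finite quotient of $F$ in which no non-empty reduced word of length at most $w$ is trivial. Such a quotient exists because there are finitely many such words and free groups are residually finite.

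Define $\mathfrak B'$ on $B\times H$. The element $(c,h)$ satisfies the same unary symbols as $c$. For each edge $\varepsilon$ from $c$ to $c'$ and each $h\in H$, the elements $(c,h)$ and $(c',h\varepsilon)$ satisfy the same binary atoms, in both directions, as $c$ and $c'$. There are no other binary atoms.

The projection to $B$ is surjective. It maps the neighbors of $(c,h)$ bijectively to those of $c$, and it preserves and reflects all atoms on pairs that are equal or adjacent. By induction on formulas, it preserves the truth value of every $\mathrm{GC}^2$-formula on such pairs. Hence $\mathfrak B'\models\Psi'$.

A cycle in the graph of $\mathfrak B'$ projects to a closed walk that never immediately reverses an edge. This walk spells a non-empty reduced word that is trivial in $H$. So every cycle is longer than $w$.

Suppose that some $q\in Q$ has a match in $\mathfrak B'$. In each component of $q$, identify the variables with equal images. The resulting graph is connected, has at most $w$ nodes, and embeds into the graph of $\mathfrak B'$. It is therefore a tree. Thus $\mathfrak B'\models\mathrm{tr}(q)$, a contradiction. Hence $\mathfrak B'$ is a model of $\Psi$ that avoids $Q$, and it is finite if $\mathfrak B$ is. ∎

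## B Proofs for Section 4.2

**Proof of Theorem 3.** Condition 2 of Lemma 2 is empty for cohesive role abstractions. All counting sentences thus come from CIs $A\sqsubseteq\exists R.B$. Consequently $M=1$ in (F2), and $\Psi$ uses only ordinary quantifiers.

If $\mathcal K$ has nominals, we eliminate the unique element $o$ of $Z$. We may assume that there are other elements, because an isolated element with an empty block can always be added. Try each of the doubly exponentially many sets $\pi\ni Z$ of unary symbols as the set of symbols true at $o$. On the remaining elements, represent $s(x,o)$ and $s(o,x)$ by fresh unary atoms $s^\to(x)$ and $s^\leftarrow(x)$.

Translate $\Psi$ to this representation. Replace each $\exists u\,\varphi$ with $\varphi[o/u]\vee\exists u\,\varphi$, and dually for $\forall$. Evaluate unary atoms at $o$ according to $\pi$, replace $s(o,o)$ with false, and replace the other atoms containing $o$ with the new unary atoms. Add $\forall x\,\neg Z(x)$. As $\Psi$ has quantifier depth two, the result has size linear in $\|\Psi\|$. It is in $\mathrm{GC}^2$, because a quantifier that loses its guard now applies to a formula with at most one free variable.

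Translate $Q$ by substituting $o$ for every possible subset of the variables of each CQ and treating the atoms in the same way. Drop the CQs with a false atom, and reject $\pi$ if some CQ has only true atoms. This multiplies the number of CQs by at most $2^n$ and keeps the loop queries.

The models of the translated sentence that avoid the translated CQs correspond exactly to the models in Lemma 4 that have at least two elements and in which $o$ satisfies precisely $\pi$.

Now apply Lemma 5, either for each $\pi$ or directly if there are no nominals. We obtain at most doubly exponentially many sentences of size $2^{\mathrm{poly}(n)}$. There is a (finite) countermodel iff one of them has a (finite) model. Fact 1 gives the 2ExpTime bound. The sentences have two variables and no counting, so they have the finite model property (Mortimer 1975). The two entailment problems therefore coincide. ∎

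## C Proofs for Section 6

**Proof of Lemma 6.** "If". For each $P\in\mathbb N^2$ of color $\kappa=P\bmod2$, take elements $\mathsf{in}(P)\in I_\kappa\cap G_{\gamma(P)}$ and $\mathsf{out}(P)\in X_\kappa$. Add the edges
$$f_\kappa(\mathsf{in}(P),\mathsf{out}(P)),\quad h_\kappa(\mathsf{out}(P),\mathsf{in}(P+(1,0))),\quad v_\kappa(\mathsf{out}(P),\mathsf{in}(P+(0,1))).$$
Let $\mathsf{Hor}$ and $\mathsf{Ver}$ hold at the exits on the horizontal and vertical axis, respectively. If $t_\kappa$ is present, interpret it as the transitive closure of the union of its six subroles. Then (G1) to (G3) hold, and $G_\sharp$ is empty.

With quantified variables or transitive roles, the answers to the CQs are the pairs $(\mathsf{out}(P),\mathsf{in}(P+(1,1)))$. For transitive roles, note that a path from $\mathsf{out}(P)$ along subroles of $t_\kappa$ must follow one of the two diagonals and cannot continue beyond its end. These pairs are pairwise disjoint.

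Under the DAG semantics, there is one answer for each point $P$, and it lies within the unit square at $P$. Squares of the same color are disjoint.

In all cases, we can therefore give each answer its own owner on the appropriate level. For role abstractions, additionally give every exit a private $g$-successor, make that successor an ensemble of length one, and let $u$ be the full relation on each $L_\kappa$. This is the required model.

"Only if". In any model, every answer to one of the listed CQs is an ensemble with an owner on $L_\kappa$. For role abstractions, this uses the CIs that supply $g$-successors.

Every $\kappa$-diagonal from $d$ to $e$ gives an answer with first component $d$ and last component $e$. Under the DAG semantics, the missing part of the cell is supplied by (G1). By $(*)$, all $\kappa$-diagonals from $d$ thus end in the same element $e$. Moreover, $e\notin G_\sharp$, since otherwise $(e)$ would be a second ensemble containing $e$ with an owner on $L_\kappa$.

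Let $\mathsf{out}(0,0)$ be an instance of the given concept. Use (G2) to choose $\mathsf{in}(P)\in G_\square$ and $\mathsf{out}(P)$ for the other points on the axes. We extend this choice by induction on the sum of the coordinates. For all chosen elements we maintain the edges displayed above, $\mathsf{in}(P)\in G_{\gamma(P)}$, and $\mathsf{out}(P)\in X_{P\bmod2}$.

Consider $P'=P+(1,1)$, with $P$ of color $\kappa$. By (G1), $\mathsf{out}(P+(1,0))$ has a $v_{\kappa_h}$-successor in $I_{\kappa_*}$, and $\mathsf{out}(P+(0,1))$ has an $h_{\kappa_v}$-successor in $I_{\kappa_*}$. Both are ends of $\kappa$-diagonals from $\mathsf{out}(P)$, so they coincide. Call this element $\mathsf{in}(P')$.

By (G3), some $\kappa$-diagonal from $\mathsf{out}(P)$ ends in $G_{\gamma(P')}$. Hence $\mathsf{in}(P')\in G_{\gamma(P')}$, and (G1) supplies $\mathsf{out}(P')$. Since $\mathsf{in}(P')\notin G_\sharp$, we have $\gamma(P')\neq\sharp$. ∎

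**Proof of Theorem 6.** Check that the mentioned levels form a DAG or a forest, as the semantics requires. Name subconcepts as in Section 4.1, so that the input concept is a concept name $A_0$. Let $n$ be the size of the result. As before, ensembles may be assumed to have length at most $n$. A *weak model* is defined like a model, but without Condition $(*)$.

*Weak models suffice.* Given a weak model, take as new elements all sequences
$$w=d\,(L_1,i_1)\cdots(L_j,i_j),\qquad j\geq0,$$
that describe a walk from an old element $d$ through ensembles. A step $(L,i)$ goes from $e$ to the $i$-th component of $\rho_L(e)$. Let $\mathrm{end}(w)$ be the element reached, and give $w$ the level of $\mathrm{end}(w)$.

An atom holds for new elements iff it holds for their images under $\mathrm{end}$. If $\rho_L(\mathrm{end}(w))$ has length $k$, put $\rho_L(w)=(w(L,1),\dots,w(L,k))$. Every new element then has at most one owner.

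The map $\mathrm{end}$ is surjective on each level and preserves and reflects atoms, so CIs and RIs remain true. Every match of a CQ lifts, with arbitrarily chosen preimages for its variables. Hence refinements remain true, with or without quantified variables.

*Finding a weak model.* Define types by induction from the finest levels upwards. An *$L$-type* consists of a set of concept names and a partial function that assigns to levels $L'\prec L$ a non-empty tuple of at most $n$ $L'$-types. Each type is a tree of size $2^{\mathrm{poly}(n)}$, so there are doubly exponentially many. Types determine the interpretation of concept names and of $\rho$.

Start with all types that satisfy the CIs $\top\sqsubseteq C$, and with all edges between types of the same level that violate no CI $A\sqsubseteq\forall R.B$. Then exhaustively delete:

- every type that has an absent type in one of its tuples, lacks a witness for a CI $A\sqsubseteq\exists R.B$, or violates a concept refinement;
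- every edge that has an absent endpoint, violates an RI, or violates a role refinement.

This takes doubly exponential time. If every level retains a type and some remaining type on the input level contains $A_0$, then the result is a weak model as required.

Conversely, map each element of a weak model to its type. This map preserves and reflects concept names and commutes with $\rho$. Its image, with the images of the edges, is contained in the initial structure. Every deletion is caused by the absence of some types or edges, and the image contains all those that its own members require. By induction on the deletions, no part of the image is ever removed.

*Concept refinement only.* Here a type is just a set of concept names, tagged with its level. A type violates the concept refinements if, for some finer level, it triggers at least one CQ and the triggered CQs have no common answer in the current structure. After the elimination, define $\rho$ by choosing common answers. The same correctness argument applies. There are exponentially many types and exponentially many candidate matches for each CQ, so the procedure runs in exponential time. ∎
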